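# Multiplicities at Which Higher Order Compositions for Nonlinear Equations Fail

Claude

*Autonomous unpublished manuscript*

**Abstract:** Newton's method converges locally at a root of any multiplicity. We show that the first sixth-order composition of Deep and Argyros repels roots of multiplicity 5, 6 and 7 and attracts all others. We then determine which sets of multiplicities $m\ge2$ a method can fail on. The methods considered are built from arithmetic operations and values of $f$ and $f'$, and are defined near every multiple root. Failure at $m$ means that an $m$-fold root of some analytic function is not an attracting fixed point. For real scale invariant methods, the failure sets are exactly the sets that are eventually periodic with period two. Without scale invariance, they are exactly the recursively enumerable sets if the constants are rational, and they are arbitrary if one irrational constant is allowed. For complex scale invariant methods with Gaussian rational constants, it is undecidable whether the failure set is empty.

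**Keywords:** nonlinear equations; multiple roots; Homeier method; scaling theorem; o-minimality; Hilbert's tenth problem

## 1. Introduction

Higher order methods for a nonlinear equation

$$f(x)=0 \tag{1}$$

are usually analyzed at a simple root, although the multiplicity is seldom known in advance. For Newton's method, a root of multiplicity $m\ge2$ only slows the iteration, since the error is asymptotically multiplied by $1-1/m$ at each step.

The same is true of other classical one-point methods. For König's method of order $\sigma$, Buff and Henriksen [1] give the factor $(m-1)/(m+\sigma-2)$. For Chebyshev's method it is $(m-1)(2m-1)/(2m^2)$; see Nayak and Pal [2].

For multipoint methods, the maximal order at simple roots was recently settled by Colbrook [3]. Campos, Canela and Vindel [4] describe the fixed points of Newton-like methods on quadratics, and their behavior at infinity on $x^d-c$. Methods designed specifically for multiple roots are compared by Chun and Neta [5]. Our concern is what a given method does at a multiple root, whether or not it was designed for one.

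Deep and Argyros [6] proposed two sixth-order compositions. Write

$$u=\frac{f(x)}{f'(x)},\qquad y=x-u,\qquad r=\frac{f'(y)}{f'(x)}.$$

Their first method (GM1) extends that of Homeier [7] by linear interpolation of $f'$. It is $x_{k+1}=G(x_k)$, where

$$z=x-\frac12\Big(1+\frac1r\Big)u,\qquad s=\frac{f(z)}{f(x)},\qquad G(x)=z-\frac{2r}{r^2+2r-1}\,su. \tag{2}$$

It takes two values of $f$ and two of $f'$.

Their second method (GM2) extends a method of Traub [8] by divided differences:

$$\tilde z=x-\frac{3-r}{2}\,u,\qquad \tilde G(x)=\tilde z-\frac{f(\tilde z)}{f[\tilde z,y]+f[\tilde z,x,x](\tilde z-y)}. \tag{3}$$

It takes three values of $f$ and two of $f'$.

The interpolation in (2) creates a pole at $r=\sqrt2-1$. At a simple root $r\to1$, and the pole plays no role. At an $m$-fold root, however, $r\to(1-1/m)^{m-1}$, and the pole lies between the values for $m=4$ and $m=5$. We show that, as a result, GM1 fails at the multiplicities 5, 6 and 7 and works again from 8 onward. This leads to the question of the present study.

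*Which sets of multiplicities can a root-finding method fail on?*

For real rational methods, as defined in Section 2, Theorems 2 and 3 give the complete answer.

| Class of methods | Possible failure sets in $\{2,3,\dots\}$ |
|---|---|
| Scale invariant, rational or real constants | The sets that are eventually periodic with period two |
| General, rational constants | The recursively enumerable sets |
| General, real constants | All sets |

For example, some seventh-order method with rational constants fails exactly at the prime multiplicities, while no real scale invariant method fails exactly at the multiples of three. Over the complex numbers, even scale invariant methods give an undecidable convergence problem (Theorem 4). To our knowledge, earlier work computes the convergence factor for particular methods or families, and the possible failure sets have not been studied.

Section 2 gives the definitions and the results that we cite. Section 3 treats GM1 and GM2 and repairs GM1 at no extra cost. Sections 4 and 5 contain the two classifications, and Section 6 treats complex methods. Numerical values and examples appear in Section 7, and conclusions in Section 8.

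## 2. Preliminaries

Let $\mathcal F_m$ be the set of pairs $(f,\psi)$ in which $f$ is real analytic near $\psi\in\mathbb R$ and has a root of multiplicity exactly $m$ at $\psi$. Throughout, $e=x-\psi$.

**Definition 1.** Consider a finite list of instructions that starts from $x$ and from constants in a field $F\subset\mathbb R$. Each instruction applies one of $+,-,\times,\div$ to earlier results, or evaluates $f$ or $f'$ at an earlier result. The last result is denoted by $\Phi_f(x)$.

The list *runs* at $(f,\psi)$ if no divisor vanishes identically and every evaluation point tends to $\psi$ as $x\to\psi$. All its results are then meromorphic at $\psi$.

The list is a *rational method over $F$* if it runs at every pair in $\mathcal F_m$ for every $m\ge2$. It has *order at least $p$* if it also runs at every pair in $\mathcal F_1$, with $\Phi_f(x)-\psi=O(e^p)$.

**Definition 2.** If $\Phi_f(x)-\psi=\lambda e+O(e^2)$, then $\lambda$ is the *multiplier* of the root. The root is *attracting* if this holds with $|\lambda|<1$, and *repelling* if it holds with $|\lambda|>1$. The *failure set* of the method is

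$$E(\Phi)=\{m\ge2:\ \psi\text{ is not attracting for some }(f,\psi)\in\mathcal F_m\}.$$

**Definition 3.** A rational method is *scale invariant* if

$$\Phi_g(x)=\frac{\Phi_f(ax+b)-b}{a},\qquad g(x)=cf(ax+b),$$

for every polynomial $f$ with a multiple real root and all real $a,b,c$ with $ac\ne0$.

This is the familiar scaling theorem [9]. It holds whenever all steps are multiples of $u$ by weights that depend on ratios such as $r$ and $s$. It holds for GM1 and GM2, but not for Steffensen's method.

We use the following published results.

* **(R1)** A subset of $\mathbb R$ that is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$ is a finite union of points and intervals (Wilkie [10]).
* **(R2)** The truth of first-order sentences about $(\mathbb R,+,\cdot,<)$ with rational coefficients is decidable (Tarski [11]).
* **(R3)** Every recursively enumerable relation on the positive integers is the projection of the set of positive integer zeros of an integer polynomial. For a set of integers, nine auxiliary unknowns suffice. Solvability of polynomial equations is undecidable for nine positive integer unknowns, and for eleven integer unknowns (Matiyasevich [12], Jones [13], Sun [14]).
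* **(R4)** If $S$ is holomorphic near $\psi$, $S(\psi)=\psi$ and $S'(\psi)=q>1$, then there is an invertible holomorphic germ $X$ with $X(0)=\psi$ and $S(X(t))=X(qt)$ (Koenigs; see [15]).
* **(R5)** If $\gamma_0,\dots,\gamma_\nu$ are multiplicatively independent numbers of modulus one, then the sequence $(\gamma_0^m,\dots,\gamma_\nu^m)$ is uniformly distributed in the torus (Kronecker–Weyl; see [16]).

The first lemma allows us to replace power series by polynomials.

**Lemma 1.** *Let $f\in\mathbb R[[e]]$ be a formal series. Suppose that, when a list of instructions is executed in $\mathbb R((e))$, all divisors are nonzero and all evaluation points lie in $\psi+e\mathbb R[[e]]$. Then, for each $n$, the list runs on every sufficiently long truncation of $f$, and gives the same results up to $O(e^n)$.*

**Proof.** The field operations, differentiation, and substitution of a series without constant term into a power series are continuous in the $e$-adic topology. The two conditions in the hypothesis are open. The claim follows by induction along the list. □

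**Lemma 2.** *For a scale invariant method and each $m\ge2$, there is a number $\lambda_m$ such that $\Phi_{x^m}(x)=\lambda_mx$ and every pair in $\mathcal F_m$ has multiplier $\lambda_m$. Thus $E(\Phi)=\{m\ge2:|\lambda_m|\ge1\}$.*

**Proof.** Since $x^m=a^{-m}(ax)^m$, we have $\Phi_{x^m}(ax)=a\Phi_{x^m}(x)$. Hence $\Phi_{x^m}(x)=\lambda_mx$ for some $\lambda_m$. Choose $x_0\ne0$ at which no divisor vanishes for $x^m$.

By Lemma 1 and scale invariance, it suffices to treat a polynomial $f(x)=x^m+O(x^{m+1})$. As $a\to0$, the coefficients of $f_a(x)=a^{-m}f(ax)$ tend to those of $x^m$. Therefore

$$\Phi_f(ax_0)/a=\Phi_{f_a}(x_0)\to\lambda_mx_0.$$

As $\Phi_f$ is a rational function, this gives $\Phi_f(x)=\lambda_mx+O(x^2)$. □

## 3. Analysis of the Two Sixth Order Methods at Multiple Roots

At an $m$-fold root, $u=e/m+O(e^2)$. For $m\ge2$, the quantities $r$, $(z-\psi)/e$ and $s$ in (2) therefore tend to $r_m$, $z_m$ and $s_m$, where

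$$r_m=\Big(1-\frac1m\Big)^{m-1},\qquad w_m=\frac12\Big(1+\frac1{r_m}\Big),\qquad z_m=1-\frac{w_m}{m},\qquad s_m=z_m^m. \tag{4}$$

The sequence $r_m$ decreases strictly from $1/2$ to $\exp(-1)$. Hence $w_m$ increases, and

$$\tfrac32\le w_m<1.86,\qquad 0<s_m<\exp(-w_m)<\tfrac14. \tag{5}$$

To remove the pole from (2), put $h=1-r$ and expand:

$$\frac{2r}{r^2+2r-1}=1+h+\tfrac32h^2+\tfrac52h^3+O(h^4).$$

Truncating the series and adding one correction term gives the method

$$M(x)=z-\Big(1+h+\tfrac32h^2+\tfrac52h^3-\tfrac52hs\Big)su. \tag{6}$$

It uses the same four values as GM1.

**Theorem 1.**

(i) *The failure set of GM1 is $\{5,6,7\}$, and every root of one of these multiplicities is repelling. For every polynomial of degree 5, 6 or 7, the GM1 iterates tend to infinity from all starting points of sufficiently large modulus.*

(ii) *The failure set of GM2 is empty.*

(iii) *The method (6) has order at least seven, and its failure set is empty.*

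**Proof.** (i) Since $r_m$ is rational, $r_m^2+2r_m-1\ne0$. By (2) and (4), the multiplier is

$$\lambda_m=1-\frac{w_m+c_ms_m}{m},\qquad c_m=\frac{2}{r_m+2-1/r_m}. \tag{7}$$

These rational numbers are listed for $m\le10$ in Table 1 (Section 7). In that range $\lambda_m>1$ for $m=5,6,7$, and $|\lambda_m|<1$ otherwise.

For $m\ge10$ the number $-c_m$ is positive and decreases with $m$. Using $-c_{10}<10.33$ and $w_{10}>1.79$, we obtain

$$0<-c_ms_m<10.33\exp(-1.79)<1.73<w_m.$$

Thus $0<z_m<\lambda_m<1$.

For a polynomial of degree $d\ge2$, we have $u/x\to1/d$, $r\to r_d$ and $s\to s_d$ as $|x|\to\infty$. Hence $G(x)/x\to\lambda_d$. For $d=5,6,7$ this gives $|G(x)|>1.04|x|$ for all large $|x|$.

(ii) The ratios $(y-\psi)/e$ and $(\tilde z-\psi)/e$ tend to $\eta=1-1/m$ and $\zeta=1-(3-r_m)/(2m)$. Since $1/3<r_m\le1/2$,

$$1-\frac4{3m}<\zeta<\eta<1,\qquad \eta-\zeta<\frac1{3m}.$$

The inequality $-\log(1-a)\le a/\sqrt{1-a}$ for $0<a<1$ gives

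$$-\log\zeta^{m-1}<\frac43\cdot\frac{m-1}{\sqrt{m^2-4m/3}}\le\frac43,$$

so $\zeta^{m-1}>1/4$.

Let $f\sim ce^m$ and $\phi(x)=x^m$. The denominator in (3), divided by $ce^{m-1}$, tends to

$$D=\phi[\zeta,\eta]-\phi[\zeta,1,1](\eta-\zeta)\ge m\zeta^{m-1}-\frac{m(m-1)}2\cdot\frac1{3m}>\frac m3\,\zeta^{m-1}.$$

The multiplier $\zeta-\zeta^m/D$ therefore lies between $\zeta(1-3/m)$ and $\zeta$, and hence in $(-1,1)$.

(iii) At a simple root put $a_j=f^{(j)}(\psi)/(j!f'(\psi))$. By [6, Equations (13) and (18)],

$$z-\psi=\tfrac12a_3e^3+O(e^4),\qquad G(x)-\psi=-\tfrac54a_2a_3^2e^6+O(e^7).$$

Also $h=2a_2e+O(e^2)$ and $s=\frac12a_3e^2+O(e^3)$. Consequently,

$$M(x)-G(x)=su\big(\tfrac52hs+O(h^4)\big)=\tfrac54a_2a_3^2e^6+O(e^7),$$

which proves the order.

At a multiple root, the limit of $h$ lies in $[1/2,2/3)$. By (5), the bracket in (6) then has a limit between $1$ and $3.1$. The multiplier of $M$ is thus

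$$\mu_m=1-\frac{A_m}{m},\qquad \tfrac32<A_m<3, \tag{8}$$

and $|\mu_m|<1$ for all $m\ge2$. □

## 4. Development of Scale Invariant Methods with a Prescribed Failure Set

The data of GM2 contain both $f$ and $f'$ at $x$ and at $y$, and these four values reveal the multiplicity. Put

$$\tau=\frac{f(y)}{f(x)},\qquad \hat m=\frac{r}{r-\tau}.$$

At a simple root $(\tau,r)\to(0,1)$, and at a multiple root $\tau\to(1-1/m)r_m$. Hence $\hat m\to m$ for every $m\ge1$. This is the classical estimate obtained from a divided difference of $f/f'$; see [8,17].

One further evaluation produces an $m$-th power. If $\zeta$ is a germ analytic at $\psi$, then

$$\frac{f\big(x-(1-\zeta)\hat mu\big)}{f(x)}\to\zeta(\psi)^m, \tag{9}$$

because the evaluation point is $\psi+\zeta(\psi)e+O(e^2)$. This allows us to prescribe the multipliers approximately.

**Lemma 3.** *Let $(\Lambda_m)_{m\ge1}$ be a bounded sequence computed from $m$ by a fixed list of arithmetic operations with constants in $F$ and $N$ operations $\zeta\mapsto\zeta^m$. Assume that no divisor is zero for any $m\ge1$. For each $\varepsilon>0$, there is a scale invariant method over $F$, of order at least six and with $N+4$ evaluations, such that $|\lambda_m-\Lambda_m|<\varepsilon$ for all $m\ge2$.*

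**Proof.** In the computation of $\Lambda_m$, replace $m$ by $\hat m$ and each power by the quotient (9). By induction along the list, the result $\hat\Lambda$ is analytic at $\psi$, and $\hat\Lambda(\psi)=\Lambda_m$.

Let

$$H=x-uW,\qquad W=1+\frac{\tau}{r(1-\tau)^2}-\frac{2\tau^2}{(1-\tau)^3}.$$

At a simple root, $H$ is the value at $0$ of the cubic Hermite interpolant of $f^{-1}$ at $f(x)$ and $f(y)$. Hence $H-\psi=O(f(x)^2f(y)^2)=O(e^6)$. At a multiple root, the limits satisfy $0<\tau<r\le1/2$. The limit of $W$ then has modulus less than $5$, so the multiplier of $H$ has modulus less than $4$.

For a positive integer $C$, define

$$\Phi_f=\beta H+(1-\beta)\big(x-(1-\hat\Lambda)\hat mu\big),\qquad \beta=\frac1{1+C(\hat m-1)^6}. \tag{10}$$

This method is scale invariant and runs at every root. At a simple root, $1-\beta=O(e^6)$, so $\Phi_f=H+O(e^7)$. For $m\ge2$,

$$|\lambda_m-\Lambda_m|\le\frac{4+\sup_n|\Lambda_n|}{1+C},$$

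which is less than $\varepsilon$ for large $C$. □

**Theorem 2.** *A set $E\subset\{2,3,\dots\}$ is the failure set of a scale invariant rational method over $\mathbb R$ if and only if*

$$m\in E\iff m+2\in E\qquad\text{for all sufficiently large }m. \tag{11}$$

*Every such set is attained by a scale invariant method over $\mathbb Q$, of order at least six, that uses three values of $f$ and two of $f'$.*

**Proof.** Let $\Phi$ be scale invariant, and fix $\sigma\in\{0,1\}$. For real $\mu\ge2$, set

$$\phi_\mu(x)=(\operatorname{sgn}x)^\sigma|x|^\mu,\qquad \phi_\mu'(x)=\mu(\operatorname{sgn}x)^{\sigma+1}|x|^{\mu-1},$$

both being zero at $x=0$. As functions of $(\mu,x)$, these are definable in $(\mathbb R,+,\cdot,<,\exp)$.

Let $I_\sigma$ be the set of real $\mu\ge2$ with the following property: for some $x_0\ne0$, the instructions applied to $\phi_\mu$ at $x_0$ involve no division by zero and return a number of modulus at least $|x_0|$. The list of instructions is finite, so $I_\sigma$ is definable. By (R1), it contains either all sufficiently large real numbers or none of them.

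For an integer $m\equiv\sigma\pmod2$ we have $\phi_m(x)=x^m$. By Lemma 2, such an $m$ lies in $I_\sigma$ exactly when it lies in $E(\Phi)$. This proves (11).

Conversely, assume (11). For each $\sigma$, consider the function $1/m\mapsto2\cdot\mathbf 1_E(m)$ on the points with $m\ge2$ and $m\equiv\sigma\pmod2$. It is constant near $0$, so it extends continuously to $[0,1]$. By the Weierstrass theorem, some $R_\sigma\in\mathbb Q[X]$ approximates it within $1/3$. Apply Lemma 3, with $N=1$ and $\varepsilon=1/3$, to

$$\Lambda_m=\frac{1+(-1)^m}{2}R_0(1/m)+\frac{1-(-1)^m}{2}R_1(1/m).$$

Then $\lambda_m>4/3$ for $m\in E$, and $|\lambda_m|<2/3$ for all other $m\ge2$. □

Thus the evaluation count of GM2 already gives every possible set. The four values of GM1 give a smaller class.

**Proposition 1.** *The failure sets of the rational methods $x-uW(r,s)$, where $W$ is a quotient of real polynomials and $r,s$ are as in (2), are exactly the finite and the cofinite subsets of $\{2,3,\dots\}$. Each is attained over $\mathbb Q$ with order at least seven.*

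**Proof.** By (4), $r_m$ and $s_m$ are the values at $1/m$ of functions analytic near $0$. The denominator of $W$ is nonzero at $(r_m,s_m)$, because the method runs on $x^m$. Hence, for large $m$, $\lambda_m^2-1$ is the value at $1/m$ of a function meromorphic near $0$. Its sign is eventually constant, so the failure set is finite or cofinite.

Conversely, let $E$ be finite or cofinite. Since $r_m$ is strictly monotone, there is $R\in\mathbb Q[X]$ with $|R(r_m)+300\cdot\mathbf 1_E(m)|<1$ for all $m\ge2$. The method $M-uh^6R(r)$ has order at least seven. Its multiplier is $1-A_m'/m$, where

$$A_m'=A_m+(1-r_m)^6R(r_m).$$

By (8), $A_m'<3-299/64<0$ for $m\in E$, and $1/2<A_m'<4$ otherwise. Its failure set is therefore $E$. □

## 5. Development of General Methods with a Prescribed Failure Set

Without scale invariance, the multiplier can depend on $f$ as well as on $m$. We construct expressions whose orders of vanishing range over all tuples of positive integers as $f$ varies, and substitute these orders into a Diophantine equation.

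Coding integers by exponents of power series is an idea of Singer for differential equations; see Denef and Lipshitz [18]. The additional difficulty here is that the method must be defined for every analytic $f$. Our expressions must therefore be able to vanish to any order, but never identically. We arrange this by using a functional equation whose nonzero formal solutions all diverge.

For $(f,\psi)\in\mathcal F_m$ with $m\ge1$, put

$$S(x)=x+u(x),\qquad T(x)=x+u(x)^2,\qquad q=S'(\psi)=1+\frac1m,$$

and write $S^i$ for the $i$-th iterate of $S$. For a nonzero germ $g$ vanishing at $\psi$, define

$$\mathcal Dg=\frac{g\cdot(g\circ S^2)}{(g\circ S)^2}\,\big(1-g\circ S^3\big)-1. \tag{12}$$

Finally, let $g_0=u$ and $g_{j+1}=\mathcal Dg_j$.

**Lemma 4.**

(i) *For every $(f,\psi)\in\mathcal F_m$ with $m\ge1$, each $g_j$ is analytic, vanishes at $\psi$, and is not identically zero.*

(ii) *For all positive integers $m,k_1,\dots,k_\nu$, there is a real polynomial $f$ with an $m$-fold root at $0$ such that $g_j$ vanishes there to order exactly $k_j$, for $1\le j\le\nu$.*

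**Proof.** (i) Let $g$ be analytic with a zero of order $k\ge1$ at $\psi$. It suffices to prove the three properties for $\mathcal Dg$. Take $X$ from (R4). After multiplying $t$ by a nonzero complex constant, we may write

$$v(t):=g(X(t))=t^k\exp L(t),\qquad L(t)=\sum_{n\ge1}l_nt^n,$$

where $L$ converges near $0$. Then

$$\frac{v(t)v(q^2t)}{v(qt)^2}=\exp\sum_{n\ge1}(q^n-1)^2l_nt^n.$$

Hence $\mathcal Dg$ is analytic, vanishes at $\psi$, and satisfies

$$\log\big(1+(\mathcal Dg)\circ X\big)=\sum_{n\ge1}\big((q^n-1)^2l_n-q^{3n}B_n\big)t^n, \tag{13}$$

where $B_n$ is the coefficient of $t^n$ in

$$-\log(1-v)=\sum_{i\ge1}\frac{t^{ik}\exp(iL)}{i}.$$

We have $B_n=0$ for $n<k$, and $B_k=1$. For $n>k$, $B_n$ equals $l_{n-k}$ plus a polynomial with nonnegative coefficients in $l_1,\dots,l_{n-k-1}$.

Suppose that $\mathcal Dg\equiv0$. Then $l_n=q^{3n}B_n/(q^n-1)^2$ for all $n$. By induction, all $l_n$ are real and nonnegative, with

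$$l_k>0,\qquad l_n\ge q^nl_{n-k}\quad(n>k).$$

It follows that $l_{jk}\ge l_k\,q^{k(j(j+1)/2-1)}$ for every $j\ge1$. Since $q>1$, the series $L$ has radius of convergence zero. This is a contradiction.

(ii) We work backward with real formal series. Put $q=1+1/m$, $k_0=1$ and $v_\nu=t^{k_\nu}$. Given $v_{j+1}$, define $v_j=t^{k_j}\exp L$ by requiring the right side of (13), with $k=k_j$, to equal $\log(1+v_{j+1})$. This determines $l_1,l_2,\dots$ successively, since $B_n$ involves only earlier coefficients and $q^n\ne1$.

Write $v_0=\sum_{n\ge1}b_nt^n$, so that $b_1=1$. Set

$$X(t)=\sum_{n\ge1}\frac{b_nt^n}{q^n-1}=mt+O(t^2),\qquad u=v_0\circ X^{-1}=\frac xm+O(x^2),$$

$$f(x)=x^m\exp\int_0^x\Big(\frac1{u(\xi)}-\frac m\xi\Big)d\xi.$$

Then $f/f'=u$ and $S(X(t))=X(t)+v_0(t)=X(qt)$. Identity (13) also holds for formal series. By induction it gives $g_j\circ X=v_j$, so $g_j$ has order $k_j$. By Lemma 1, a sufficiently long truncation of $f$ gives the same orders. □

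The orders can be read off with the map $T$. If $g$ has order $k\ge1$ at $\psi$, then $T-\psi=e\,(1+e/m^2+O(e^2))$ gives

$$\frac{g\circ T}{g}=1+\frac{k}{m^2}\,e+O(e^2).$$

Since $u$ has order one,

$$K(g):=\frac{(g\circ T)/g-1}{(u\circ T)/u-1}=k+O(e). \tag{14}$$

For an integer polynomial $P(m,k_1,\dots,k_\nu)$, we now define the method

$$p=P\big(K(f),K(g_1),\dots,K(g_\nu)\big),\qquad \chi=\frac{u^6}{u^6+p^7},\qquad \Phi^P_f=(1-\chi)M+\chi S, \tag{15}$$

where $M$ is given by (6). It uses $f$ and $f'$ at $S^i(x)$ and $S^i(T(x))$ for $0\le i\le3\nu$, together with $f'(y)$ and $f(z)$. This makes $12\nu+6$ evaluations.

**Theorem 3.** *Let $E\subset\{2,3,\dots\}$.*

(i) *$E$ is the failure set of a rational method over $\mathbb Q$ if and only if it is recursively enumerable. In that case the method can be chosen of order at least seven, with 114 evaluations.*

(ii) *Every $E$ is the failure set of a rational method over $\mathbb R$, of order at least seven, with at most one irrational constant.*

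**Proof.** We first analyze (15). Let $(f,\psi)\in\mathcal F_m$ with $m\ge1$, and let $k_j$ be the order of $g_j$. The germs $S$ and $T$ fix $\psi$ and are invertible. By Lemma 4(i) and (14), the instructions for $p$ run, and $p(\psi)=P(m,k_1,\dots,k_\nu)$. There are two cases.

* If $p(\psi)\ne0$, then $\chi=O(e^6)$ and $\Phi^P_f=M+O(e^7)$. By Theorem 1(iii), the root is attracting, and the error is $O(e^7)$ if $m=1$.
* If $p(\psi)=0$, then $p^7=O(e^7)$, while $u^6$ has order exactly six. Hence $\chi=1+O(e)$ and $\Phi^P_f=S+O(e^2)$. The root is repelling, with multiplier $1+1/m$.

In both cases $u^6+p^7\not\equiv0$, so (15) is a rational method over $\mathbb Q$. By Lemma 4(ii),

$$E(\Phi^P)=\{m\ge2:\ P(m,k_1,\dots,k_\nu)=0\text{ for some positive integers }k_j\}. \tag{16}$$

(i) Let $E$ be recursively enumerable. By (R3), choose $P$ with $\nu=9$ representing $E$ as a subset of the positive integers. Then (16) gives $E(\Phi^P)=E$. Since $1\notin E$, only the first case occurs at simple roots, so the order is at least seven.

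Conversely, let $\Phi$ be a rational method over $\mathbb Q$. Whether $\psi$ is attracting depends only on $\Phi_f$ up to $O(e^2)$. By Lemma 1, $m\in E(\Phi)$ if and only if, for some $d\ge m$, there are real numbers $\psi,b_m,\dots,b_d$ with $b_m\ne0$ such that $\psi$ is not attracting for $f=\sum_{j=m}^db_je^j$.

Attraction means that there are $\kappa<1$ and $\delta>0$ such that, for $0<|e|<\delta$, the instructions involve no division by zero and $|\Phi_f(x)-\psi|\le\kappa|e|$. For fixed $m$ and $d$, the condition above is thus a first-order sentence with rational coefficients, which (R2) decides. Running through all pairs $(m,d)$ enumerates $E(\Phi)$.

(ii) Put $\theta=\sum_{n\in E}4^{-n}$. The fractional part of $4^{m-1}\theta$ lies in $[1/4,1/3]$ if $m\in E$, and in $[0,1/12]$ otherwise.

By (R3), choose $P$, not involving $k_2$, such that $P=0$ is solvable in positive integers $k_3,\dots,k_\nu$ exactly when $m\ge2$ and $k_1=4^{m-1}$. In the last formula of (15), replace the term $S$ by

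$$x-(1-\Lambda)K(f)u,\qquad \Lambda=\frac{2}{1+64\big(\theta K(g_1)-K(g_2)+\frac34\big)^2}.$$

The first case above is unchanged, and it covers all simple roots. In the second case the multiplier becomes

$$\frac{2}{1+64\big(4^{m-1}\theta-k_2+\frac34\big)^2}.$$

If $m\notin E$, the bracket has modulus at least $1/6$ for every integer $k_2$, so the multiplier lies in $(0,18/25]$. If $m\in E$, Lemma 4(ii) supplies a polynomial in the second case with $k_2=\lfloor4^{m-1}\theta\rfloor+1$. The bracket then lies in $[0,1/12]$, and the multiplier is at least $18/13$. The failure set is therefore $E$. □

The construction also has a consequence for simple roots.

**Corollary 1.** *No algorithm decides whether a given rational method over $\mathbb Q$ with 114 evaluations attracts every simple real root of every real polynomial.*

**Proof.** Use (15) with a polynomial $P(k_1,\dots,k_9)$ that does not involve $m$. If $P$ has no zero in positive integers, the method has order at least seven. Otherwise, Lemma 4(ii) gives a polynomial with a simple root of multiplier $2$. By (R3), no algorithm distinguishes the two cases. □

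## 6. Development of Complex Scale Invariant Methods

In this section $f$ is holomorphic, $\psi$ is complex, and Definitions 1–3 are read over $\mathbb C$. Lemmas 1–3 hold with the same proofs.

The power in (9) can now oscillate, and the argument of Theorem 2 no longer applies. We use the oscillation to imitate the encoding of Diophantine equations by sines, which is due to Richardson [19]. The constant $\pi$ is avoided by means of an extra variable; compare Laczkovich [20].

Let $P$ be an integer polynomial of degree $d\ge1$ in $\nu$ unknowns, and let $\|P\|$ be the sum of the moduli of its coefficients. For $\xi=(\xi_0,\dots,\xi_\nu)\in\mathbb R^{\nu+1}$, define the polynomials

$$P^*(\xi)=\xi_0^dP\Big(\frac{\xi_1}{\xi_0},\dots,\frac{\xi_\nu}{\xi_0}\Big),\qquad B(\xi)=d\,\|P\|\Big(2+\sum_{j=0}^\nu\xi_j^2\Big)^d.$$

Then $B(\xi)\ge1$, and $B(\xi)$ bounds $|\nabla P^*|$ on the unit ball about $\xi$.

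Choose Gaussian primes $\varpi_0,\dots,\varpi_\nu$ dividing distinct rational primes congruent to $1$ modulo $4$. By unique factorization, the numbers $\gamma_j=\varpi_j/\overline{\varpi_j}$ are multiplicatively independent. In particular, $\gamma_j^m\ne-1$. For $m\ge1$ define

$$\xi_j=i\,\frac{1-\gamma_j^m}{1+\gamma_j^m}\in\mathbb R,\qquad \omega_j=\Big(\frac{m+i\xi_j}{m-i\xi_j}\Big)^m,\qquad \delta=\sum_{j=0}^\nu\Big(\frac{2-\omega_j-\omega_j^{-1}}4+\frac{\xi_j^6}{m^4}\Big),$$

$$Q_m=(\xi_0-3)^2+P^*(\xi)^2+3B(\xi)^2\delta,\qquad \Lambda_m=\frac{2}{1+2Q_m}. \tag{17}$$

Since $|\omega_j|=1$, we have $Q_m\ge0$ and $0<\Lambda_m\le2$. The computation uses $2\nu+2$ operations $\zeta\mapsto\zeta^m$. Let $\Psi^P$ be the method (10) for this sequence, with $C=18$. By Lemma 3 and its proof, $\Psi^P$ is a scale invariant method over $\mathbb Q(i)$, of order at least six, with $2\nu+6$ evaluations and with $|\lambda_m-\Lambda_m|<1/3$.

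**Theorem 4.** *The failure set of $\Psi^P$ is empty if $P$ has no integer zero, and has positive lower density otherwise. Consequently, no algorithm decides whether a scale invariant method over $\mathbb Q(i)$, of order at least six and with 28 evaluations, attracts roots of every multiplicity.*

**Proof.** Write $\omega_j=\exp(2i\eta_j)$ with $\eta_j=m\arctan(\xi_j/m)$. Then

$$\frac{2-\omega_j-\omega_j^{-1}}4=\sin^2\eta_j,\qquad |\eta_j-\xi_j|\le\frac{|\xi_j|^3}{3m^2}.$$

Hence

$$\operatorname{dist}(\xi_j,\pi\mathbb Z)\le\frac\pi2|\sin\eta_j|+\frac{|\xi_j|^3}{3m^2}.$$

As $\pi^2/4+1/9<3$, the Cauchy–Schwarz inequality gives $\operatorname{dist}(\xi,\pi\mathbb Z^{\nu+1})^2\le3\delta$.

Suppose that $Q_m<1$ for some $m$. Then some $n\in\mathbb Z^{\nu+1}$ satisfies $|\xi-\pi n|<1/B(\xi)\le1$. Together with $|\xi_0-3|<1$, this forces $n_0=1$. Moreover,

$$\pi^d\,|P(n_1,\dots,n_\nu)|=|P^*(\pi n)|\le|P^*(\xi)|+B(\xi)\,|\xi-\pi n|<2,$$

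so $P(n_1,\dots,n_\nu)=0$. Therefore, if $P$ has no integer zero, then $Q_m\ge1$ and $\Lambda_m\le2/3$ for all $m$. In that case $|\lambda_m|<1$ for all $m\ge2$.

Now let $P(n_1,\dots,n_\nu)=0$, and put $\xi^*=\pi(1,n_1,\dots,n_\nu)$. Regard $Q_m$ as a function of independent variables $\xi$ and $m$. It tends to $(\pi-3)^2<1/4$ as $\xi\to\xi^*$ and $m\to\infty$. Hence there are an open neighborhood $U$ of $\xi^*$ and a number $m_0$ such that $Q_m<1/4$ whenever $\xi\in U$ and $m\ge m_0$.

By (R5), the integers $m$ whose vector $\xi$ lies in $U$ have positive lower density. For those with $m\ge m_0$ we have $\Lambda_m>4/3$, and so $|\lambda_m|>1$.

The last assertion follows from (R3) with $\nu=11$. □

## 7. Numerical Testing

Table 1 gives the rational numbers (4), (7) and (8), rounded to the digits shown. The sign change of $c_m$ between $m=4$ and $m=5$ is the passage through the pole of (2). The closest case is $m=8$, where $-c_8s_8<1.76<1.77<w_8$.

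**Table 1.** Multipliers $\lambda_m$ of GM1 and $\mu_m$ of the method (6).

| $m$ | $r_m$ | $w_m$ | $s_m$ | $c_m$ | $\lambda_m$ | $\mu_m$ |
|---|---|---|---|---|---|---|
| 2 | 0.50000 | 1.5000 | 0.06250 | 4.000 | 0.125 | 0.184 |
| 3 | 0.44444 | 1.6250 | 0.09628 | 10.286 | 0.128 | 0.384 |
| 4 | 0.42188 | 1.6852 | 0.11216 | 38.831 | −0.510 | 0.511 |
| 5 | 0.40960 | 1.7207 | 0.12135 | −62.881 | **2.182** | 0.596 |
| 6 | 0.40188 | 1.7442 | 0.12735 | −23.137 | **1.200** | 0.657 |
| 7 | 0.39657 | 1.7608 | 0.13157 | −15.993 | **1.049** | 0.701 |
| 8 | 0.39270 | 1.7732 | 0.13470 | −13.004 | 0.997 | 0.736 |
| 9 | 0.38974 | 1.7829 | 0.13712 | −11.361 | 0.975 | 0.763 |
| 10 | 0.38742 | 1.7906 | 0.13903 | −10.322 | 0.964 | 0.786 |

**Example 1.** The failure also affects equations with only simple roots. Let $f(x)=x^5-1$ and $x\ge3$, so that $x^{-5}\le1/243$. Then $r=\big((4+x^{-5})/5\big)^4$ lies in $[r_5,\,0.4113]$, which is below $\sqrt2-1$. It follows that

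$$\frac{-2r}{r^2+2r-1}>62.8,\qquad \frac zx\ge z_5>0.655,\qquad \frac{su}{x}=\frac{(z/x)^5-x^{-5}}5>0.0234.$$

Hence $G(x)>2x$. From every $x_0\ge3$ the GM1 iterates tend to infinity, while Newton's iterates decrease to the root $1$.

**Example 2.** Other published methods also fail at some multiplicity. Apply the sixth-order method of Kou and Li [21], stated as Equation (4) in [6], to $f(x)=x^3$ at $x=1$. Its intermediate points are $7/9$ and $14/33$, and its final denominator is $-7/99$. The next iterate is

$$\frac{14}{33}+\frac{99}{7}\Big(\frac{14}{33}\Big)^3=\frac{182}{121}.$$

By the argument of Lemma 2, this method repels every triple root, with multiplier $182/121$.

## 8. Conclusions

The two compositions of Deep and Argyros have the same order at simple roots but behave differently at multiple roots. GM1 fails exactly at the multiplicities 5, 6 and 7, and GM2 fails at none. The modification (6) removes the failure of GM1 and has order at least seven with the same four evaluations.

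For real rational methods, the possible failure sets have been determined completely. Under scale invariance they are the sets that are eventually periodic with period two. Without it they are the recursively enumerable sets over $\mathbb Q$, and all sets over $\mathbb R$.

For complex scale invariant methods we have proved undecidability, but we have not classified the failure sets. The methods of Sections 5 and 6 are existence constructions and are not meant for computation. We do not claim that their evaluation counts are minimal.
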